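# Local convergence of an adjoint rank-1 update without an accurate initial Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schlenkrich, Griewank and Walther proved local q-superlinear convergence for a class of adjoint tangent rank-1 updates at a regular root $x_*$ of $F:\mathbb R^n\to\mathbb R^n$. They require $F'$ to be Lipschitz continuous at $x_*$ and the initial matrix $A_0$ to be close to $J=F'(x_*)$. We remove the closeness requirement for the update whose adjoint direction is the current residual. With full steps and no safeguard, it converges locally and q-superlinearly whenever $J^TA_0+A_0^TJ$ is positive definite. For $n\ge3$, every other $A_0$ leads to breakdown, arbitrarily near the root, on some smooth problem with the same $J$. For Lipschitz Jacobians, we obtain a radius of convergence and an r-linear rate that depend on conditioning and smoothness constants but not on $n$. We also replace Lipschitz continuity by an integral condition on a concave modulus of continuity, both for this update and for the TR1 update with $\|A_0J^{-1}-I\|<1$. For $n\ge2$ that condition cannot be weakened.

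**Keywords:** nonlinear equations, quasi-Newton methods, adjoint Broyden update, superlinear convergence

## 1 Introduction

We consider the computation of a root $x_*$ of a nonlinear function $F:\mathbb R^n\to\mathbb R^n$ whose Jacobian $J=F'(x_*)$ is non-singular. Newton's method needs only a good starting point, but it forms and factorizes a Jacobian in every step. Quasi-Newton methods save this work by correcting an approximation $A_i$ with matrices of low rank. In return, their classical local theory [BDM73] asks for a good initial matrix as well. In practice this usually means evaluating one full Jacobian.

Automatic Differentiation delivers a product $\sigma^TF'(x)$ at the cost of a few function values. Schlenkrich, Griewank and Walther [SGW06, SGW10] used such products to define the *adjoint tangent rank-1 (ATR1)* updates, later called adjoint Broyden updates. Their principal examples are a two-sided rank-1 (TR1) update, Method (A), and the residual update, Method (B). Theorems 8 and 13 of [SGW06] give q-superlinear convergence if $F'$ is Lipschitz continuous at $x_*$ and both $\|x_0-x_*\|$ and $\|A_0-J\|$ are sufficiently small.

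The same authors later bounded the r-order from below by the positive root of $\rho^n(\rho-1)=1$, without an independence assumption on the steps [GSW08]. They also related a line search version to GMRES on affine problems [GSW07]. Global convergence was obtained in [SW09] by combining nested updates with a line search.

For Broyden's methods, the explicit rates of [LYZ21] again assume an accurate $A_0$. This assumption can be avoided for symmetric updates in convex minimization [RN21], within an extragradient scheme for monotone equations [JM24], and by randomized quasi-Gauss–Newton methods [LL26]. We know of no such result for an unmodified full-step ATR1 method on nonlinear equations.

We show that Method (B) needs only the sign condition
$$J^TA_0+A_0^TJ\ \text{ is positive definite.}\tag{1}$$
For example, if $F$ is strongly monotone, any positive multiple of the identity will do. The matrices $A_i$ need not inherit (1), and the errors need not decrease in every step, so bounded deterioration does not prove this. We show instead that each $A_iJ^{-1}$ is a matrix with positive definite symmetric part plus a rank-1 term that cannot destroy invertibility. We also find the exact smoothness threshold for Methods (A) and (B).

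Section 2.1 fixes the methods and assumptions. Section 2.2 contains the stability estimate for Method (B), Lemma 5. In Section 2.3, Theorem 8 extends Theorem 13 of [SGW06] beyond Lipschitz Jacobians. Our main result is Theorem 9 in Section 2.4. Section 3 shows that (1) is necessary for $n\ge3$ (Theorem 12) and that the smoothness condition is necessary for $n\ge2$ (Theorem 15). Section 4 concludes.

## 2 Local convergence with ATR1 updates

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm.

**Algorithm 1 (ATR1 method)** *Given $x_0$ and $A_0$, compute for $i=0,1,\dots$, as long as $F(x_i)\neq0$,*
$$s_i=-A_i^{-1}F(x_i),\qquad x_{i+1}=x_i+s_i,\qquad A_{i+1}=A_i+P_{i+1}\big(F'(x_{i+1})-A_i\big).$$
*Here $P_{i+1}=u_{i+1}u_{i+1}^T$ and $u_{i+1}=\sigma_i/\|\sigma_i\|$ for a direction $\sigma_i$, with $u_{i+1}=0$ if $\sigma_i=0$.*

The algorithm *breaks down* if $A_i$ is singular and $F(x_i)\ne0$. Termination at $x_*$ counts as q-superlinear convergence.

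### 2.1 The update formulas

We keep the labels of [SGW06]:

(A) $\sigma_i=(F'(x_{i+1})-A_i)s_i$,

(B) $\sigma_i=F(x_{i+1})$.

Their Method (C) with unit step multipliers coincides with (B).

**Definition 2 (Admissible modulus)** *A modulus is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is admissible if, for small $t>0$,*
$$\Phi(t):=\int_0^t\frac{\omega(r)^2}{\log(1/\omega(r))}\,\frac{dr}{r}<\infty .$$
*It is square-Dini if $\int_0^1\omega(r)^2\,dr/r<\infty$.*

Lipschitz and Hölder moduli are square-Dini, and square-Dini moduli are admissible. A modulus equal to $(\log\frac1r)^{-1/2}(\log\log\frac1r)^{-\beta}$ near zero is admissible exactly for $\beta>0$, but square-Dini only for $\beta>1/2$. The square-Dini condition is used as a sufficient condition for a BFGS scheme in [An26]. By monotonicity,
$$\sum_{i\ge0}\omega(\rho^it)^2\le\frac1{\log(1/\rho)}\int_0^{t/\rho}\omega(r)^2\,\frac{dr}r\qquad(0<\rho<1).\tag{2}$$

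**Assumption 3** *The function $F$ is differentiable, $F(x_*)=0$, and $J=F'(x_*)$ is non-singular. For a modulus $\omega$ and some $R>0$,*
$$\|F'(x)J^{-1}-I\|\le\omega(\|J(x-x_*)\|)\quad\text{whenever}\quad\|J(x-x_*)\|\le R.$$

The substitution $x\mapsto J(x-x_*)$, $A_i\mapsto A_iJ^{-1}$ preserves Algorithm 1 and the directions (A) and (B). **In all lemmas and proofs we therefore take $x_*=0$ and $J=I$.** We write
$$t_i=\|x_i\|,\quad q_i=\frac{t_{i+1}}{t_i},\quad\omega_i=\omega(t_i),\quad\Omega_k=\sum_{i=0}^k\omega_i^2,$$
$$E_i=A_i-I,\quad\Delta_i=F'(x_i)-I,\quad b_i=F(x_i)-x_i .$$
In the original variables, $t_i=\|J(x_i-x_*)\|$. Algorithm 1 gives
$$E_{i+1}=(I-P_{i+1})E_i+P_{i+1}\Delta_{i+1},\tag{3}$$
$$F(x_{i+1})=-E_is_i+b_{i+1}-b_i,\qquad A_ix_{i+1}=E_ix_i-b_i.\tag{4}$$
For iterates in the ball of radius $R$, Assumption 3 and the mean value inequality yield
$$\|\Delta_i\|\le\omega_i,\qquad\|b_i\|\le\omega_it_i,\qquad\|b_{i+1}-b_i\|\le\max\{\omega_i,\omega_{i+1}\}\|s_i\|.$$

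The *residual property* of [SGW06] asks that $\|\lambda_i\sigma_i+E_is_i\|=o(\|s_i\|)$ for some scalars $\lambda_i\neq0$. It implies that
$$c_i:=\|(I-P_{i+1})E_is_i\|/\|s_i\|$$
tends to zero. Since $(I-P_{i+1})\sigma_i=0$, the definition of (A), and (4) in the case of (B), give
$$c_i\le\max\{\omega_i,\omega_{i+1}\}\qquad\text{for (A) and (B).}\tag{5}$$

In Lemmas 4 to 7 we suppose that Assumption 3 holds and that Algorithm 1 has produced $x_0,\dots,x_k$ and $A_0,\dots,A_k$ with $0<t_i\le R$ for $i\le k$. The last matrix $A_k$ is not assumed to be non-singular.

### 2.2 Stability of the residual update

We begin by following a test vector backwards through the updates.

**Lemma 4 (Backward sweep)** *For a unit vector $y$, put $y_k=y$ and*
$$y_{j-1}=(I-P_j)y_j,\qquad\gamma_j=u_j^Ty_j\qquad(j=k,\dots,1).$$
*Let $d_j=E_j^Ty_j$. Then*
$$\|y_0\|^2+\sum_{j=1}^k\gamma_j^2=1,\qquad\|d_j-d_{j-1}\|\le|\gamma_j|\omega_j .$$
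*Consequently $\|d_k-d_j\|\le\Omega_k^{1/2}$ for $0\le j\le k$, and $\|E_k\|\le\|E_0\|+\Omega_k^{1/2}$.*

**Proof:** The identity is Pythagoras' theorem. By (3), $d_j=d_{j-1}+\gamma_j\Delta_j^Tu_j$. The remaining claims follow from the Cauchy–Schwarz inequality and $\|d_0\|\le\|E_0\|$. □

The next lemma is the core of the paper. The quantities $W_j$ and $w_j$ in its proof are modelled on the relation between orthogonal and minimal residuals for linear systems [Bro91, ZW94]. The rate resembles the classical one for matrices with positive definite symmetric part [EES83]. The proof does not use these results.

**Lemma 5 (Stability)** *Let $0<\alpha\le1\le M$, $K=14M/\alpha$ and $\rho=(1-K^{-2})^{1/2}$. There is an $\eta\in(0,\frac12]$, depending only on $\alpha$ and $M$, with the following property. If Method (B) is used, if*
$$y^TA_0y\ge\alpha\|y\|^2\ \text{ for all }y,\qquad\|E_0\|\le M,$$
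*and if $\Omega_k\le\eta^2$, then $A_k$ is non-singular and*
$$\|A_k^{-1}\|\le26M/\alpha^2,\qquad q_k\le K,\qquad t_{k+1}\le K^2\rho^kt_0 .$$

**Proof:** Put $W_0=0$ and $W_{j+1}=(1+q_j^2W_j^2)^{1/2}$, so that $W_j^2=\sum_{l=1}^jt_j^2/t_l^2$ when $t_j>0$. We prove by induction on $k$ the bound on $A_k^{-1}$ together with
$$q_k\le K,\qquad W_{k+1}\le K.\tag{6}$$

This implies the bound on $t_{k+1}$. Indeed, suppose $W_1,\dots,W_l\le K$ and $t_l>0$. The numbers $S_j=W_j^2/t_j^2$ satisfy $S_{j-1}/S_j=1-W_j^{-2}\le\rho^2$. Since $W_j\ge1$ for $j\ge1$,
$$\frac{t_l}{t_j}=\frac{W_l}{W_j}\Big(\frac{S_j}{S_l}\Big)^{1/2}\le K\rho^{l-j}\qquad(1\le j\le l).\tag{7}$$
Combining this with $t_1\le Kt_0$ gives the stated bound.

For $k=0$ we have $\|A_0^{-1}\|\le1/\alpha$ and $W_1=1$, and (4) gives $q_0\le(M+\eta)/\alpha\le K$.

Now let $k\ge1$ and assume the claims for all smaller indices. Then (7) holds for $l\le k$, and $\|E_j\|\le2M$ for $j\le k$ by Lemma 4. All constants implied by $O(\cdot)$ below depend only on $\alpha$ and $M$. For $1\le j\le k$ define
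$$g_j=\frac{t_k}{t_j},\qquad a=\frac{E_kx_k}{t_k},\qquad w_0=0,\quad w_j=u_j+q_{j-1}(I-P_j)w_{j-1}.$$
The two summands of $w_j$ are orthogonal, so $\|w_j\|\le W_j\le K$. Moreover, $\sum_jg_j^2=W_k^2$ and $\sum_jg_j\le K/(1-\rho)$.

*Step 1: The matrix $G=A_k-aw_k^T$ has positive definite symmetric part.* Fix a unit vector $y$ and use the notation of Lemma 4. From $w_j^Ty_j=\gamma_j+q_{j-1}w_{j-1}^Ty_{j-1}$ we get
$$w_k^Ty=\sum_{j=1}^kg_j\gamma_j.\tag{8}$$
For $1\le l<k$, the vector $y_l$ is orthogonal to $u_{l+1}$, and hence to $F(x_{l+1})$. By (4), $d_l^Ts_l=y_l^T(b_{l+1}-b_l)$. Therefore
$$|d_{l+1}^Tx_{l+1}-d_l^Tx_l|\le\|d_{l+1}-d_l\|t_{l+1}+|d_l^Ts_l|\le2\omega_{l+1}t_{l+1}+\omega_lt_l .$$
Sum over $l=j,\dots,k-1$ and divide by $t_j$. Using $d_k^Tx_k=t_k\,y^Ta$, the bound $\|u_j-x_j/t_j\|\le2\omega_j$, and (7), we obtain
$$|d_j^Tu_j-g_j\,y^Ta|\le\beta_j:=3K\sum_{l=j}^k\rho^{l-j}\omega_l+4M\omega_j.\tag{9}$$
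Young's convolution inequality gives
$$\Big(\sum_j\beta_j^2\Big)^{1/2}\le\Big(\frac{3K}{1-\rho}+4M\Big)\eta=O(\eta).$$
Next,
$$y_j^Td_j-y_{j-1}^Td_{j-1}=\gamma_j\,u_j^Td_j+y_{j-1}^T(d_j-d_{j-1}).$$
Sum this identity over $j$ and insert (8) and (9). The total error is at most $\sum_j|\gamma_j|(\beta_j+\omega_j)=O(\eta)$, so
$$y^TE_ky=y_0^TE_0y_0+(y^Ta)(w_k^Ty)+O(\eta).$$
Hence $y^TGy\ge1-(1-\alpha)\|y_0\|^2-O(\eta)\ge\alpha/2$ for small $\eta$. In particular,
$$\|G^{-1}\|\le2/\alpha.\tag{10}$$

*Step 2: Each $w_l$ is almost a left null vector of $E_l$.* Let $1\le l<k$ and $\|v\|\le K$. We have $\|F(x_{l+1})\|\ge t_{l+1}/2$ and $\|s_l\|\le(1+K)t_l$. Thus (4) gives
$$q_l|v^Tu_{l+1}|\le2|v^TF(x_{l+1})|/t_l\le2(1+K)\big(\|E_l^Tv\|+K\eta\big).\tag{11}$$
For $v_+=u_{l+1}+q_l(I-P_{l+1})v$, equation (3) yields
$$E_{l+1}^Tv_+=\Delta_{l+1}^Tu_{l+1}+q_lE_l^Tv-q_l(v^Tu_{l+1})E_l^Tu_{l+1}.$$
So there is a constant $C=C(\alpha,M)\ge1$ with
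$$\|E_{l+1}^Tv_+\|\le C\max\{\|E_l^Tv\|,\eta\}.\tag{12}$$

This estimate allows exponential growth, so we use it only over a window of fixed length $m$. Given $1\le l\le k$, put $j=\max\{1,l-m\}$. Start from $v_j=u_j$ and generate $v_{j+1},\dots,v_l$ by the recursion that defines the $w_i$. Then $\|v_i\|\le W_i\le K$ and $\|E_j^Tv_j\|=\|\Delta_j^Tu_j\|\le\eta$. By (12), $\|E_l^Tv_l\|\le C^m\eta$.

If $j=1$, then $v_l=w_l$. Otherwise $l-j=m$, and (7) gives
$$\|w_l-v_l\|\le(t_l/t_j)\|w_j-u_j\|\le K^2\rho^m.$$
In both cases
$$\|E_l^Tw_l\|\le\xi:=C^m\eta+2MK^2\rho^m\qquad(1\le l\le k).\tag{13}$$
We have $\xi\ge\eta$, and $\xi$ can be made arbitrarily small by choosing first $m$ and then $\eta$. None of the implied constants depends on $m$.

*Step 3: The rank-1 term is bounded.* Put $h_j=q_{j-1}w_{j-1}^Tu_j$. Then $h_1=0$, and $h_j=O(\xi)$ by (11) and (13). Since $w_j=(1-h_j)u_j+q_{j-1}w_{j-1}$,
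$$w_k=\sum_jg_j(1-h_j)u_j=\sum_jg_ju_j+O(\xi).$$
For every unit vector $y$, Lemma 4 and (9) give $d_k^Tu_j=g_j\,y^Ta+O(\eta)$. Hence
$$y^TE_kw_k=d_k^Tw_k=W_k^2\,y^Ta+O(\xi).$$
It follows that $W_k^2\|a\|\le2MW_k+O(\xi)$. As $W_k\ge1$, for small $\xi$ we have
$$\|a\|\,\|w_k\|\le W_k\|a\|\le3M.\tag{14}$$

*Step 4: Inversion of $A_k$.* By (13), $a^Tw_k=O(\xi)$, and therefore
$$G^Tw_k-w_k=E_k^Tw_k-(a^Tw_k)w_k=O(\xi).$$
With (10) this gives
$$w_k^TG^{-1}a=w_k^Ta+(w_k-G^Tw_k)^TG^{-1}a=O(\xi).$$
Thus $\delta:=1+w_k^TG^{-1}a\ge\frac12$ for small $\xi$. By the Sherman–Morrison formula, $A_k=G+aw_k^T$ is non-singular, with
$$A_k^{-1}=G^{-1}-\delta^{-1}G^{-1}aw_k^TG^{-1},\qquad A_k^{-1}a=\delta^{-1}G^{-1}a .$$
Now (10) and (14) give $\|A_k^{-1}\|\le2/\alpha+24M/\alpha^2\le26M/\alpha^2$.

Finally, $x_{k+1}=A_k^{-1}(t_ka-b_k)$ by (4), so
$$q_kW_k\le12M/\alpha+O(\eta)\le13M/\alpha$$
for small $\eta$. This implies (6). The finitely many smallness conditions on $\xi$ and $\eta$ involve only $\alpha$ and $M$, so one choice of $m$ and $\eta$ serves for all $k$ and $n$. □

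### 2.3 Superlinear convergence

The next lemma is a form of the usual telescoping argument in the Frobenius norm, cf. [BDM73, SGW06, LYZ21].

**Lemma 6** *For arbitrary directions $\sigma_i$,*
$$\sum_{i<k}\|P_{i+1}E_i\|_F^2\le\|E_0\|_F^2+\Omega_k.$$
*If Method (A) or (B) is used and $q_i\le Q$ for $i<k$, then*
$$\sum_{i<k}q_i^2\le8(1+Q)^2\big(\|E_0\|_F^2+\Omega_k\big).$$

**Proof:** The two terms in (3) have orthogonal ranges, so
$$\|E_{i+1}\|_F^2=\|E_i\|_F^2-\|P_{i+1}E_i\|_F^2+\|\Delta_{i+1}^Tu_{i+1}\|^2.$$
Summation proves the first claim. Put $\theta_i=\|E_is_i\|/\|s_i\|$. Since $x_{i+1}=-E_is_i-b_i$ by (4), we have
$$\theta_i^2\le\|P_{i+1}E_i\|_F^2+c_i^2,\qquad q_i\le\theta_i(1+q_i)+\omega_i.\tag{15}$$
By (5), $\sum_{i<k}\theta_i^2\le\|E_0\|_F^2+3\Omega_k$. Now use $q_i^2\le2(1+Q)^2\theta_i^2+2\omega_i^2$. □

Conversely, $\Omega_k$ can be bounded in terms of the $q_i$.

**Lemma 7** *If $\omega$ is admissible and $\omega_i\le\bar\omega\le\frac13$ for $i\le k$, then*
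$$\Omega_k\le\omega_0^2+2\Phi(t_0)+2\bar\omega\sum_{i<k}q_i^2 .$$

**Proof:** It suffices to show that
$$\omega_{i+1}^2\le2\big(\Phi(t_i)-\Phi(t_{i+1})\big)+2\bar\omega q_i^2\qquad(i<k).$$
The function $\psi(z)=z^2/\log(1/z)$ is increasing and satisfies $\psi(z)\le z$ on $(0,\frac13]$. If $q_i^2\le\omega_{i+1}$, then
$$\Phi(t_i)-\Phi(t_{i+1})\ge\psi(\omega_{i+1})\log(1/q_i)\ge\omega_{i+1}^2/2.$$
Otherwise $\omega_{i+1}^2\le\bar\omega q_i^2$, and
$$\Phi(t_{i+1})-\Phi(t_i)\le\bar\omega\max\{\log q_i,0\}\le\bar\omega q_i^2/2.$$
In both cases the inequality follows. □

**Theorem 8 (Superlinear convergence)** *Suppose Assumption 3 holds, Algorithm 1 does not break down, and $x_i\to x_*$. Then the convergence is q-superlinear in each of the following cases:*

*(i) Method (A) or (B) is used, $\omega$ is admissible, and $\sup_iq_i<\infty$.*

*(ii) The directions have the residual property, $\omega$ is square-Dini, and the convergence is r-linear.*

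**Proof:** We may assume that the iteration is infinite, and we may discard finitely many steps.

(i) Let $Q=\sup_iq_i$. We may assume $t_i\le R$ and $\omega_i\le\bar\omega:=1/(32(1+Q)^2)$ for all $i$. Lemmas 6 and 7 give
$$\Omega_k\le\omega_0^2+2\Phi(t_0)+\tfrac12\big(\|E_0\|_F^2+\Omega_k\big).$$
So $\Omega_k$ is bounded, and Lemma 6 shows $\sum_iq_i^2<\infty$.

(ii) By (2), $\Omega_k$ is bounded. Lemma 6 gives $\|P_{i+1}E_i\|_F\to0$. Since $c_i\to0$, (15) yields first $\theta_i\to0$ and then $q_i\to0$. □

Theorem 13 of [SGW06] is contained in case (ii) with a linear modulus.

### 2.4 Local convergence for nonlinear problems

We can now combine stability with superlinear convergence. The theorem is stated in the original variables, with $t_k=\|J(x_k-x_*)\|$.

**Theorem 9 (Local convergence)** *Suppose Assumption 3 holds with an admissible modulus. Consider one of the following situations.*

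*(i) Method (B) is used and $J^TA_0+A_0^TJ$ is positive definite. Choose $0<\alpha\le1\le M$ with*
$$y^TA_0J^{-1}y\ge\alpha\|y\|^2\ \text{ for all }y,\qquad\|A_0J^{-1}-I\|\le M,$$
*and put $Q=14M/\alpha$.*

*(ii) Method (A) is used and $\|A_0J^{-1}-I\|<1$. Put $Q=2/(1-\|A_0J^{-1}-I\|)$.*

*Then there is an $\varepsilon>0$ such that for $t_0\le\varepsilon$ the method does not break down, the matrices $A_i$ used in the steps and their inverses are bounded, and $x_i\to x_*$ q-superlinearly. Moreover, for $k\ge1$,*
$$t_k\le\Big(\frac Nk\Big)^{k/2}t_0,\qquad N=8(1+Q)^2\big(1+\|A_0J^{-1}-I\|_F^2\big).\tag{16}$$
*In case (i) we also have*
$$t_k\le Q^2(1-Q^{-2})^{(k-1)/2}\,t_0.\tag{17}$$
*If in case (i) the modulus is square-Dini, then $\varepsilon$ can be chosen to depend only on $\alpha$, $M$, $\omega$ and $R$, and not on $n$.*

**Proof:** In case (i), a suitable $\alpha$ exists because $y^TA_0J^{-1}y=v^TJ^TA_0v$ for $y=Jv$. Take $\eta$ from Lemma 5. In case (ii), take $\eta=1/Q$. Consider the statement
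$$t_0,\dots,t_k\le R\qquad\text{and}\qquad\Omega_k\le\eta^2.\tag{18}$$
If (18) holds and $x_k\ne0$, then $A_k$ and $A_k^{-1}$ are bounded independently of $k$, and $q_k\le Q$. In case (i) this follows from Lemmas 4 and 5. In case (ii), Lemma 4 gives $\|E_k\|\le1-\eta$. Hence $\|A_k^{-1}\|\le1/\eta$, and $q_k\le1/\eta$ by (4).

Put $N'=N+Q^2$. Choose $\varepsilon$ so small that $\bar t=\varepsilon\exp(N'/2)$ and $\bar\omega=\omega(\bar t)$ satisfy
$$\bar t\le R,\qquad\bar\omega\le\tfrac13,\qquad\bar\omega^2+2\Phi(\varepsilon)+2\bar\omega N'\le\eta^2 .$$
Then (18) holds for $k=0$. Suppose it holds for $k$ and $x_k\neq0$. Lemma 6 gives $\sum_{i<k}q_i^2\le N$, so $\sum_{i\le k}q_i^2\le N'$. Since $q\le\exp(q^2/2)$, we obtain $t_i\le\bar t$ for $i\le k+1$. Either $x_{k+1}=0$, or Lemma 7 yields (18) for $k+1$.

Thus (18) holds throughout, and $\sum_iq_i^2\le N$. This proves q-superlinear convergence. The inequality of arithmetic and geometric means gives (16), as in [LYZ21], and Lemma 5 gives (17).

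For the last claim, let $K$ and $\rho$ be as in Lemma 5. By (2), we can choose $\varepsilon=\varepsilon(\alpha,M,\omega,R)$ with
$$K^2\varepsilon\le R,\qquad\sum_{i\ge0}\omega(K^2\rho^{i-1}\varepsilon)^2\le\eta^2 .$$
If (18) holds for $k$, Lemma 5 gives $t_i\le K^2\rho^{i-1}\varepsilon$ for $i\le k+1$. So (18) again holds throughout, and the conclusions follow as before. □

**Corollary 10 (Scaled identity)** *Let $F$ be differentiable with $F(x_*)=0$. Suppose that for positive constants $\mu,\Lambda,L$ and all $v,x$,*
$$v^TJv\ge\mu\|v\|^2,\qquad\|J\|\le\Lambda,\qquad\|F'(x)-J\|\le L\|x-x_*\|.$$
*For every $\beta>0$, Method (B) with $A_0=\beta I$ converges q-superlinearly from all points of a ball around $x_*$ whose radius depends only on $\beta,\mu,\Lambda,L$.*

**Proof:** Apply Theorem 9 (i) with $\alpha=\min\{1,\beta\mu/\Lambda^2\}$, $M=1+\beta/\mu$, $\omega(t)=Lt/\mu^2$ and $R=1$. Note that $t_0\le\Lambda\|x_0-x_*\|$. □

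## 3 Examples and sharpness of the results

Each example is obtained by prescribing values and Jacobians along the intended iterates. We write $e_j$ for the coordinate vectors.

**Lemma 11 (Interpolation)** *Let $0\ne z_m\to0$, and suppose that the closed balls with centers $z_m$ and radii $\vartheta\|z_m\|$ are disjoint for some $\vartheta\in(0,\frac12]$. Let vectors $f_m$ and matrices $D_m$ satisfy*
$$\mu_m:=\|f_m-z_m\|/\|z_m\|+\|D_m\|\to0.$$
*Then there is an $F\in C^1$, smooth away from $0$, with*
$$F(0)=0,\quad F'(0)=I,\quad F(z_m)=f_m,\quad F'(z_m)=I+D_m.$$
*If $\mu_m=O(\|z_m\|^p)$ for every $p$, then $F\in C^\infty$. If $\mu_m\le\omega(\|z_m\|)$ for a modulus $\omega$, then $\|F'(x)-F'(y)\|\le L\omega(\|x-y\|)$, where $L$ depends only on $\vartheta$ and $n$.*

**Proof:** Let $\chi$ be smooth, supported in the open unit ball, and equal to $1$ near $0$. Put $F(x)=x+\sum_mH_m(x)$ with
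$$H_m(x)=\chi\Big(\frac{x-z_m}{\vartheta\|z_m\|}\Big)\big(f_m-z_m+D_m(x-z_m)\big).$$
The derivatives of order $p\ge0$ of $H_m$ are bounded by $C_p\mu_m\|z_m\|^{1-p}$. The supports are disjoint, and on the $m$-th one $\frac12\|z_m\|\le\|x\|\le\frac32\|z_m\|$. This gives the $C^1$ and $C^\infty$ statements. Moreover,
$$\|H_m'(x)-H_m'(y)\|\le C\mu_m\min\{1,\|x-y\|/\|z_m\|\}.$$
If $\mu_m\le\omega(\|z_m\|)$, the right side is at most $C\omega(\|x-y\|)$ by monotonicity and concavity. At most two indices $m$ contribute for any pair $x,y$. □

### 3.1 The initial matrix

**Theorem 12 (Characterization of the initial matrices)** *Let $n\ge3$ and $J,A_0\in\mathbb R^{n\times n}$ with $J$ non-singular. For Method (B) with initial matrix $A_0$, the following are equivalent:*

*(a) $J^TA_0+A_0^TJ$ is positive definite.*

*(b) For every $F\in C^\infty$ with $F(x_*)=0$ and $F'(x_*)=J$, the method converges q-superlinearly to $x_*$ from all sufficiently close $x_0$.*

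*(c) For every such $F$, the method does not break down from any sufficiently close $x_0$.*

**Proof:** Theorem 9 shows that (a) implies (b), and (b) implies (c). Suppose that (a) fails. We may assume that $J=I$ and that $A_0$ is non-singular.

Call a unit vector $u$ *critical* for a non-singular matrix $A$ if $u^TA^{-1}u=0$. Such a vector exists exactly if $v^TAv=0$ for some $v\neq0$. Since
$$\det\big(A+uu^T(I-A)\big)=(u^TA^{-1}u)\det A,\tag{19}$$
an update in a critical direction, at a point where $F'=I$, gives a singular matrix.

Suppose first that $A_0$ has a critical vector $u$ and that $I-A_0^{-1}$ is non-singular. Take $F(x)=x$ and $x_0=h(I-A_0^{-1})^{-1}u$. Then $x_1=hu$ and $A_1$ is singular for every $h>0$, so (c) fails.

In all other cases we claim the following. For a suitable $v_0$, Method (B) applied to the identity map produces distinct nonzero points $v_0,\dots,v_l$ and then $v_{l+1}=0$, and the non-singular matrix $A_l$ has a critical vector.

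If $A_0$ has a critical vector and $A_0v_0=v_0$ for some $v_0\neq0$, the claim holds with $l=0$.

It remains to treat the case in which $A_0$ has no critical vector. As (a) fails, the quadratic forms of $A_0$ and $A_0^{-1}$ are then negative definite. Let $V$ be a nonzero $A_0$-invariant subspace of minimal dimension $l$. Then $l\le2<n$. Choose $0\ne v_0\in V$. The next point $v_1=v_0-A_0^{-1}v_0$ lies in $V$ and satisfies $v_0^Tv_1>\|v_0\|^2$, so it differs from $0$ and $v_0$. By (19), $A_1$ is non-singular, and it leaves $V$ invariant.

If $l=2$, then $v_2=v_1-A_1^{-1}v_1\in V$ is orthogonal to $v_1$, because $v_1^TA_1=v_1^T$. In particular, it differs from $v_0$ and $v_1$. It is nonzero, since $A_1v_1=v_1$ would make $v_1$ an eigenvector of $A_0$, contrary to minimality.

For either value of $l$, the vectors $v_1,\dots,v_l$ form an orthogonal basis of $V$. Let $\Pi$ be the orthogonal projector onto $V$. By (3) and the invariance of $V$,
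$$A_l=\Pi+(I-\Pi)A_0=\Pi+(I-\Pi)A_0(I-\Pi).$$
This matrix is the identity on $V$, and its quadratic form is negative definite on $V^\perp\neq\{0\}$. So it is non-singular, it has a critical vector, and $v_{l+1}=0$. The claim is proved.

Let $u$ be critical for $A_l$. Starting from a small $h_1>0$, put $z_m=\exp(-1/h_m)u$ and $h_{m+1}=\|z_m\|^2$. Prescribe
$$F(z_m+h_mv_j)=h_mv_j\quad(0\le j\le l),\qquad F(z_m)=z_m,$$
and $F'=I$ at all these points. The $v_j$ are distinct and nonzero, so Lemma 11 applies for small $h_1$ and $\vartheta$. It gives $F\in C^\infty$, because $\|z_m\|=O(h_m^p)$ for every $p$.

From $x_0=z_m+h_mv_0$, the method visits the points $z_m+h_mv_j$ with the same matrices $A_j$ as above, and then reaches $z_m$. There the residual is a nonzero multiple of $u$, so $A_{l+1}$ is singular. These starting points tend to $0$, and (c) fails. □

The different hypotheses for (A) and (B) in Theorem 9 reflect a real difference between the methods.

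**Remark 13** *For $n\ge4$, condition (1) does not ensure local convergence of Method (A), even for $F\in C^\infty$.*

**Proof:** Let $J=I$, $A_0=I+8e_2e_2^T$ and $u_j=\cos(j\pi/3)e_1+\sin(j\pi/3)e_2$. Let $h_0>0$ be small and $h_{j+1}=\exp(-1/h_j)$. At the points
$$x_2=h_2e_1,\qquad x_1=x_2+h_1e_4,\qquad x_0=x_1+h_0e_3$$
prescribe
$$F(x_0)=h_0e_3,\quad F(x_1)=h_1e_4,\quad F(x_2)=x_2,$$
$$F'(x_0)=I,\quad F'(x_1)=I+h_3u_1e_3^T,\quad F'(x_2)=I+h_3u_2e_4^T.$$
Repeat this with the indices of the $h_j$ shifted by $3,6,\dots$. Lemma 11 gives $F\in C^\infty$.

Since $E_0e_3=0$ and $E_1e_4=0$, Method (A) visits $x_0,x_1,x_2$, and $\sigma_0,\sigma_1$ are nonzero multiples of $u_1,u_2$. The matrices are block triangular, with
$$\det A_1=1+8e_2^T(I-P_1)e_2=3,\qquad\det A_2=1+8e_2^T(I-P_2)(I-P_1)e_2=0.$$
The same breakdown occurs for each shifted triple. □

### 3.2 The modulus of continuity

**Lemma 14** *Let $\omega$ be a modulus that is not admissible, and let $r_0>0$ satisfy $\omega(r_0)\le\frac13$. Then there are $r_0>r_1>\dots>0$ with $r_{j+1}=\omega(r_{j+1})r_j$ and $\sum_j\omega(r_j)^2=\infty$.*

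**Proof:** The quotient $\omega(r)/r$ is continuous and nonincreasing. It is unbounded near $0$, since otherwise $\omega$ would be admissible. At $r_j$ it is less than $1/r_j$, so it equals $1/r_j$ at some $r_{j+1}<r_j$. Also $r_{j+1}\le r_j/3$, so $r_j\to0$.

On $[r_{j+1},r_j]$ we have $\omega(r)\le\min\{\omega(r_j),r/r_j\}$. With $\psi$ as in Lemma 7,
$$\int_{r_{j+1}}^{r_j}\psi(\omega(r))\frac{dr}r\le\int_0^1\psi\big(\min\{\omega(r_j),z\}\big)\frac{dz}z\le\tfrac32\,\omega(r_j)^2 .$$
The sum of the left sides diverges. □

**Theorem 15 (Necessity of admissibility)** *Let $n\ge2$, let $\omega$ be a modulus that is not admissible, and let $0<\tau\le\frac1{10}$. There is an $F\in C^1$ with*
$$F(0)=0,\qquad F'(0)=I,\qquad\|F'(x)-F'(y)\|\le\omega(\|x-y\|)\ \text{ for all }x,y,$$
*and there are starting points arbitrarily close to $0$ with $F'(x_0)=I$, such that Methods (A) and (B) with $A_0=I$ generate the same infinite sequence, for which*
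$$q_i\le2\tau\ \text{ for all }i,\qquad\limsup_{i\to\infty}q_i\ge\tau/4 .$$

**Proof:** Positive multiples of $\omega$ are not admissible either. It therefore suffices to construct $F$ with modulus $L\omega$, where $L$ does not depend on $\omega$. We work in the plane spanned by $e_1,e_2$ and put $v=(e_2-e_1)/\sqrt2$.

The iteration consists of cycles. In each one, many small updates build up a matrix error of size about $\tau$. This error then causes one slow step and disappears.

*Step 1: One cycle.* We choose residuals $f_j$ and matrices $T_j$. With $P_j$ the orthogonal projector onto the span of $f_j$, they define
$$E_j=(I-P_j)E_{j-1}+P_jT_j,\qquad s_j=-(I+E_j)^{-1}f_j .$$
The cycle starts with $E_0=0$ and $f_0=r_0v$, where $\omega(r_0)\le\tau$. Take $r_j$ from Lemma 14 and put $\varphi_j=\omega(r_{j+1})=r_{j+1}/r_j$. For $j=1,\dots,\nu$, with $\nu$ chosen below, let
$$f_j=r_j\big(\cos\varphi_j\,e_1+(-1)^j\sin\varphi_j\,e_2\big),\qquad T_j=\tau e_2e_2^T.$$
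Then $E_j=\tau(e_2-p_j)e_2^T$, where $p_0=e_2$ and $p_j=(I-P_j)p_{j-1}$. We have
$$\|p_j\|=\cos\varphi_1\prod_{i=2}^j\cos(\varphi_{i-1}+\varphi_i)>0 .$$
Since $\sum_j\varphi_j^2=\infty$, we can choose $\nu\ge1$ with $\|p_\nu\|\le\frac14$.

Close the cycle with $T_{\nu+1}=T_{\nu+2}=0$ and
$$f_{\nu+1}=r_{\nu+1}(e_1+e_2)/\sqrt2,\qquad f_{\nu+2}=f_{\nu+1}+s_{\nu+1}.$$
Then $E_{\nu+1}=\tau\lambda ve_2^T$ with $\lambda=v^T(e_2-p_\nu)\in[0.45,1]$.

For $j\le\nu+1$, each $E_j$ has the form $ze_2^T$ with $\|z\|\le2\tau$. Hence
$$e_2^Ts_j=-\frac{e_2^Tf_j}{1+e_2^Tz}\ne0,\qquad f_j+s_j=-E_js_j=\frac{e_2^Tf_j}{1+e_2^Tz}\,z.\tag{20}$$
It follows that $\|E_js_j\|\le\varphi_jr_j$ and $\|s_j\|\ge r_j/2$ for $j\le\nu$, and that
$$f_{\nu+2}=\frac{\tau\lambda\,r_{\nu+1}}{\sqrt2+\tau\lambda}\,v,\qquad\frac\tau4\le\frac{\|f_{\nu+2}\|}{\|f_{\nu+1}\|}\le\tau.\tag{21}$$
In particular $E_{\nu+2}=0$, and the next cycle can start from $f_{\nu+2}$.

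*Step 2: The Jacobians.* For $0\le j\le\nu+1$ put
$$\Delta_{j+1}=P_{j+1}T_{j+1}+(I-P_{j+1})E_js_js_j^T/\|s_j\|^2 .$$
Then (3) holds. For $j\le\nu$, the two terms have norms at most $\varphi_j$ and $2\varphi_j$, so $\|\Delta_{j+1}\|\le3\omega(\|f_{j+1}\|)$. Also $\Delta_{\nu+2}=0$. At the start of the first cycle we set $\Delta_0=0$.

The direction of Method (A) is
$$(\Delta_{j+1}-E_j)s_j=P_{j+1}(T_{j+1}-E_j)s_j,$$
a multiple of $f_{j+1}$. We check that it is nonzero, using $e_2^Ts_j\ne0$.

- For $j<\nu$ it equals $\tau(e_2^Ts_j)P_{j+1}p_j$. Here $P_1e_2\ne0$. For $j\ge1$, the nonzero vector $p_j$ is orthogonal to $f_j$ in the plane, and $f_{j+1}$ is not parallel to $f_j$.
- For $j=\nu$ it equals $-\tau(e_2^Ts_\nu)P_{\nu+1}(e_2-p_\nu)$, which is nonzero because $\|p_\nu\|<1/\sqrt2$.
- For $j=\nu+1$ it equals $f_{\nu+2}$.

*Step 3: The function.* Join infinitely many cycles and number their steps consecutively. For all $i$,
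$$\|f_{i+1}\|\le\tau\|f_i\|,\qquad\|f_i+s_i-f_{i+1}\|\le2\omega(\|f_i\|)\|f_i\|.$$
Define $x_i=-\sum_{l\ge i}s_l$. Then $x_{i+1}=x_i+s_i$, and
$$\|f_i-x_i\|=\Big\|\sum_{l\ge i}(f_l+s_l-f_{l+1})\Big\|\le3\omega(\|f_i\|)\|f_i\|\le0.3\,\|f_i\|.$$
Thus $\|x_{i+1}\|\le2\tau\|x_i\|$ and $\|x_i\|/\|f_i\|\to1$. Together with (21), this gives $\limsup_iq_i\ge\tau/4$.

The balls of radius $\|x_i\|/2$ around the $x_i$ are disjoint. By concavity,
$$\|f_i-x_i\|/\|x_i\|+\|\Delta_i\|\le11\,\omega(\|x_i\|).$$
Lemma 11 yields $F$ with $F(x_i)=f_i$, $F'(x_i)=I+\Delta_i$, and modulus $L\omega$ with $L$ depending only on $n$. By Steps 1 and 2, both methods follow the points $x_i$. The first point of any cycle can serve as the starting point. □

## 4 Conclusion

At a regular root, the full-step residual update does not need an accurate initial Jacobian. Positive definiteness of $J^TA_0+A_0^TJ$ and an admissible modulus of continuity give local q-superlinear convergence. For square-Dini moduli, the radius can be chosen independently of the dimension. For $n\ge3$, no further initial matrix works for all smooth problems with the same $J$. For $n\ge2$, no further modulus works for either (A) or (B), even with $A_0=J$.

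We have not optimized the radius, and the window argument in Lemma 5 makes it very small when $M/\alpha$ is large. We claim no new r-order. The exact set of initial matrices for the TR1 update (A) remains open. By Theorem 9 it contains all $A_0$ with $\|A_0J^{-1}-I\|<1$, and by Remark 13 it omits some matrices satisfying (1) when $n\ge4$.
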